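# Equal falsification, unequal performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical VC-entropy and Rademacher complexity summarize the effective information generated by the min-risk, which counts the hypotheses a theory falsifies. We ask how well future performance can be predicted when effective information is known for *every* output on *every* sample. We construct two theories for which all of these numbers coincide. Given $l$ examples from the same distribution, every consistent learner for the first has expected risk $O(1/l)$, whereas every learner for the second has worst-case expected risk $\Omega(1/\sqrt{l\ln l})$. Conversely, effective information determines the number of examples needed to reach risk $\eta$ to within a factor $O(1/\eta)$, allowing a constant factor in $\eta$. A second pair of theories shows that this is optimal up to a factor $\ln(1/\eta)$.

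## 1 Introduction

This note determines how much a count of falsified hypotheses can reveal about the future performance of a theory.

A scientist fits a predictor from a theory $\mathcal F$ to labeled data $\mathcal D$. Balduzzi [1] treats the fit as a measurement. The measuring device, called the *min-risk*, sends each hypothesis about the labels to the smallest error that $\mathcal F$ achieves on it. An output generates much effective information if it rules out many hypotheses. The effective information of output zero yields the empirical VC-entropy, and a weighted sum over all outputs yields the empirical Rademacher complexity. The classical risk bounds thereby become statements about falsification.

Each of these bounds uses one number from one sample. It is natural to hope that much sharper bounds follow from the numbers left unused. To find the limit of this approach, we give the scientist all of them: the effective information of each output, on each sample of each length. We call this table the *record* of her theory, and call two theories *twins* if their records agree.

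Twins can behave very differently. Theorem 7 attaches a pair of twins to any graph. Their predictors label both vertices and edges. In the first theory, an edge label says which endpoint is at least as large as the other. In the second, it says whether the endpoints are required to be equal. On the complete graph, observing the edges always reduces the first theory to a family of thresholds, while it may leave the second entirely unconstrained on the vertices. The resulting risks are of order at most $1/l$ and at least $1/\sqrt{l\ln l}$, see Theorem 9. Hence every bound computed from the record is loose on the first theory by a factor of nearly $\sqrt l$, see Corollary 10.

The record nevertheless contains more than VC-entropy does. Proposition 2 shows that it is equivalent to a symmetrized description of the convex hull of the theory. From this we deduce that the sample complexities of twins at risk of order $\eta$ differ by a factor of at most $O(1/\eta)$, see Theorem 11. Twins built on expanders attain that factor up to one logarithm, see Theorem 13.

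**Related work.** The framework is from [1] and is developed further in [2]. Theories that share their VC-entropy on all samples and have different learning curves are classical: thresholds and singletons are an example, see [3] and Remark 12. Their records differ. Localized complexities [4, 5] are known to improve on particular global bounds. Our lower bound applies to all functions of the record simultaneously, and we know of no earlier separation of this kind.

The edge-by-edge replacement in Theorem 7 follows McDiarmid's comparison of reachability in randomly oriented graphs with percolation [6]. We need a version for weighted minimum cuts, for which we claim no priority. Each replacement is a step of combinatorial shifting, as used in [7]. Proposition 2 is an instance of inversion by the Euler characteristic [8]. The use of expanders for approximate sorting comes from [9]. The last step of Theorem 11 is a standard argument for classes of bounded doubling dimension [10]. All the proofs we need are included.

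## 2 Measurement

Let $\mathcal X$ be a finite set and $\Sigma=\{-1,+1\}^{\mathcal X}$ the space of hypotheses. A **theory** is a nonempty set $\mathcal F\subset\Sigma$. Given a sample $\mathcal D=(x_1,\dots,x_l)$, possibly with repetitions, the **min-risk** is

$$\mathbf R_{\mathcal F,\mathcal D}(\sigma)=\min_{f\in\mathcal F}\frac1l\sum_{i=1}^l\mathbb I[f(x_i)\ne\sigma(x_i)].$$

The **effective information** of output $\epsilon$ is

$$ei(\mathbf R_{\mathcal F,\mathcal D},\epsilon)=\log_2|\Sigma|-\log_2\big|\mathbf R_{\mathcal F,\mathcal D}^{-1}(\epsilon)\big|.$$

Thus $2^{-ei}$ is the distribution of the min-risk of a uniformly random hypothesis, which [1] calls the Rademacher distribution. On a sample of distinct points, the empirical VC-entropy is $l-ei(\mathbf R_{\mathcal F,\mathcal D},0)$, and the empirical Rademacher complexity is one minus twice the mean of this distribution.

**Definition 1.** The **record** of $\mathcal F$ is the function $(\mathcal D,\epsilon)\mapsto ei(\mathbf R_{\mathcal F,\mathcal D},\epsilon)$, where $\mathcal D$ ranges over all samples of all lengths. Two theories on $\mathcal X$ are **twins** if they have the same record.

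Products of vectors are taken pointwise. For any $s\in\Sigma$, the relabeled theory $s\mathcal F$ is a twin of $\mathcal F$, since $\sigma\mapsto s\sigma$ permutes $\Sigma$. Write $h_{\mathcal F}(u)=\max_{f\in\mathcal F}\langle u,f\rangle$.

**Proposition 2 (the record via convex hulls).** *The following are equivalent.*

(a) *$\mathcal F$ and $\mathcal G$ are twins.*

(b) *For every $u\in\mathbb R^{\mathcal X}$, the variables $h_{\mathcal F}(\sigma u)$ and $h_{\mathcal G}(\sigma u)$ have the same distribution when $\sigma$ is uniform on $\Sigma$.*

(c) *For every $z\in\mathbb R^{\mathcal X}$,*
$$|\{\sigma:\sigma z\in\operatorname{conv}\mathcal F\}|=|\{\sigma:\sigma z\in\operatorname{conv}\mathcal G\}|.$$

Proof: If $w(x)$ is the multiplicity of $x$ in $\mathcal D$, then $h_{\mathcal F}(\sigma w)=l\,(1-2\mathbf R_{\mathcal F,\mathcal D}(\sigma))$. So (a) is statement (b) for nonnegative integer vectors. The sorted list of values $h_{\mathcal F}(\sigma u)$ is continuous and positively homogeneous in $u$, and is unaffected by changing the signs of coordinates of $u$. Hence (a) and (b) are equivalent.

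We use the following property of the Euler characteristic. Suppose $C_1,\dots,C_N\subset\mathbb R^k$ are convex, and either all open or all compact. Then

$$\varphi:=\sum_i a_i\mathbb I_{C_i}\equiv0\quad\Longrightarrow\quad\sum_{i:\,C_i\ne\emptyset}a_i=0.\tag{1}$$

For $k=1$, the last sum equals $\varphi(-\infty)+\sum_t(\varphi(t+)-\varphi(t))$ in the open case and $\sum_t(\varphi(t)-\varphi(t+))$ in the compact case. For $k>1$, apply induction on each hyperplane with fixed first coordinate. This gives $\sum_i a_i\mathbb I_{\pi C_i}\equiv0$, where $\pi$ is projection to that coordinate, and the case $k=1$ finishes the argument.

Assume (b) and fix $z$. The open convex set $\{u:h_{\mathcal F}(\sigma u)<\langle u,z\rangle\}$ is nonempty exactly when $\sigma z\notin\operatorname{conv}\mathcal F$, by separation. Each $u$ lies in equally many of these sets for $\mathcal F$ and for $\mathcal G$. Now (1) gives (c).

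Assume (c) and fix $u$ and $t$. The compact convex set $\{z\in\sigma\operatorname{conv}\mathcal F:\langle u,z\rangle\ge t\}$ is nonempty exactly when $h_{\mathcal F}(\sigma u)\ge t$. Each $z$ lies in equally many of these sets for $\mathcal F$ and for $\mathcal G$. Now (1) gives (b). ∎

Twins have the same VC-entropy on each sample, and so the same growth function and VC-dimension. By (b), they also share the distribution of $\max_f\sum_i\xi_if(x_i)$ for any independent symmetric multipliers $\xi_i$. In particular, their Rademacher and Gaussian complexities agree on every sample.

## 3 Statistical learning theory

Inputs are drawn independently from a distribution $P$ and labeled by a supervisor $\sigma^*\in\Sigma$. The distance between two predictors is the probability under $P$ that they disagree. The **risk** $\mathbf R(f)$ is the distance from $f$ to $\sigma^*$. The **empirical risk** $\hat{\mathbf R}(f)$ is the fraction of the sample on which they disagree, and $f$ is **consistent** if $\hat{\mathbf R}(f)=0$.

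A **learner** is any rule, possibly randomized, that maps labeled samples to $\Sigma$. It may depend on the theory and on $P$.

**Definition 3.** For fixed $P$, the **sample complexity** $m_{\mathcal F}(\eta)$ is the least $l\ge0$ for which some learner, given $l$ examples, has expected risk at most $\eta$ for every $\sigma^*\in\mathcal F$.

When $\sigma^*\in\mathcal F$, replacing a learner's output by the nearest consistent member of $\mathcal F$ at most doubles its risk. So, up to a factor 2 in $\eta$, this is also the sample complexity of empirical risk minimization with the best rule for breaking ties.

We recall two standard facts. The first is due to Benedek and Itai [11].

**Lemma 4 (learning implies covering).** *Let $m=m_{\mathcal F}(\eta)$. There are at most $2^{m+1}$ predictors such that each member of $\mathcal F$ is within distance $4\eta$ of one of them.*

Proof: Take a maximal subset of $\mathcal F$ with pairwise distances greater than $4\eta$, and let $N$ be its size. With any of its members as supervisor, the learner's output is within $2\eta$ of the supervisor with probability at least $1/2$. Once the inputs and the learner's randomness are fixed, there are at most $2^m$ outputs. Each is within $2\eta$ of at most one member. Thus $N/2\le2^m$. ∎

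**Lemma 5 (comparing two predictors).** *If $\mathbf R(f_0)\le r$ and $\mathbf R(f)\ge4r$, then*
$$\Pr\big[\hat{\mathbf R}(f)\le\hat{\mathbf R}(f_0)\big]\le e^{-l\,\mathbf R(f)/4}.$$

Proof: On one example, let $a$ be the probability that only $f$ errs and $b$ the probability that only $f_0$ errs. Then $a-b\ge\mathbf R(f)-r$ and $b\le r$, so

$$\mathbb E\,2^{\mathbb I[f_0\text{ errs}]-\mathbb I[f\text{ errs}]}=1-\frac{a-b}2+\frac b2\le1-\frac{\mathbf R(f)}4.$$

Multiply over the examples and apply Markov's inequality. ∎

## 4 Falsification

We first construct the twins, then compare their risks, and finally find how far apart their sample complexities can be.

### 4.1 Two theories on a graph

Let $H=(V,E)$ be a graph with $n$ vertices. Write each edge as an ordered pair $e=(v,v')$, choosing the order arbitrarily. The inputs are the vertices and the edges: $\mathcal X=V\sqcup E$.

**Definition 6.** A predictor $f$ may obey either of two rules at an edge $e=(v,v')$:

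$$\begin{array}{ll}\textbf{order rule:}& f(v)\ne f(v')\ \Longrightarrow\ f(e)=f(v);\\[2pt] \textbf{equality rule:}& f(v)\ne f(v')\ \Longrightarrow\ f(e)=+1.\end{array}$$

The theory $\mathcal F_H$ consists of all predictors obeying the order rule at every edge. The theory $\mathcal G_H$ consists of all predictors obeying the equality rule at every edge.

Under the order rule, the two labels of $e$ assert $f(v)\ge f(v')$ and $f(v)\le f(v')$. Under the equality rule, one label asserts nothing and the other asserts both inequalities.

**Theorem 7 (equal falsification).** *For every graph $H$, the theories $\mathcal F_H$ and $\mathcal G_H$ are twins.*

Proof: Consider theories that impose one of the two rules at each edge. It suffices to show that changing the rule at a single edge preserves the record.

Fix a sample of length $l$ with multiplicities $w$. Once vertex labels $a\in\{-1,+1\}^V$ are chosen, the edge labels can be optimized separately. Therefore $l$ times the min-risk of $\sigma$ is

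$$\min_a\Big\{\sum_{v\in V}w(v)\,\mathbb I[a_v\ne\sigma(v)]+\sum_{e=(v,v')}w(e)\,\mathbb I[(a_v,a_{v'})\in Q_e]\Big\},\tag{2}$$

where $Q_e$ is the set of patterns that force an error at $e$:

| | $\sigma(e)=+1$ | $\sigma(e)=-1$ |
|---|---|---|
| order rule | $\{(-,+)\}$ | $\{(+,-)\}$ |
| equality rule | $\emptyset$ | $\{(+,-),(-,+)\}$ |

Fix an edge $e=(v,v')$ and the values of $\sigma$ away from $e$. Let $J(a)$ be the expression in braces with the term for $e$ omitted. It is submodular:

$$J(a)+J(a')\ge J(a\vee a')+J(a\wedge a'),\tag{3}$$

where $\vee$ and $\wedge$ are the pointwise maximum and minimum. Indeed, each vertex term satisfies (3) with equality. So does each edge term, unless the two patterns on that edge are $(+,-)$ and $(-,+)$. In that case its contribution to the right-hand side is zero.

Let $\alpha$, $\beta$ and $\kappa$ be the minima of $J$ subject to $(a_v,a_{v'})=(+,-)$, to $(a_v,a_{v'})=(-,+)$, and to $a_v=a_{v'}$, respectively. Applying (3) to minimizers for $\alpha$ and $\beta$ gives $\alpha+\beta\ge2\kappa$.

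Put $\omega=w(e)$. As $\sigma(e)$ takes its two values, (2) takes the values

$$\begin{array}{lll}\min(\kappa,\alpha,\beta+\omega),&\min(\kappa,\alpha+\omega,\beta)&\text{under the order rule,}\\[2pt] \min(\kappa,\alpha,\beta),&\min(\kappa,\alpha+\omega,\beta+\omega)&\text{under the equality rule.}\end{array}$$

If $\beta\ge\kappa$, the entries involving $\beta$ can be deleted, and the two rows agree. Otherwise $\alpha\ge\kappa$, the entries involving $\alpha$ can be deleted, and the rows agree in reverse order. Summing over the values of $\sigma$ away from $e$, each output of the min-risk has equally many preimages under the two rules. ∎

The next lemma describes how the twins differ. The **positive set** of a predictor is the set of vertices it labels $+1$.

**Lemma 8 (what the edges reveal).**

(i) *If $f,f'\in\mathcal F_H$ have positive sets $A,A'$, then they disagree on every edge joining $A\setminus A'$ to $A'\setminus A$.*

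(ii) *If each vertex has probability $q$, then every learner given $l$ examples has expected risk at least $\frac12nq(1-q)^l$ for some supervisor in $\mathcal G_H$.*

Proof: (i) On such an edge $e=(v,v')$, each predictor labels the endpoints differently. So $f(e)=f(v)=-f'(v)=-f'(e)$.

(ii) The theory $\mathcal G_H$ contains every predictor that labels all edges $+1$. Choose the supervisor uniformly among these. Each vertex is unseen with probability $(1-q)^l$, and is then mislabeled with probability $1/2$. ∎

### 4.2 Risk

**Theorem 9 (unequal performance).** *Let $l\ge400$, and let $H$ be the complete graph on $n=\lfloor\sqrt{l/(16\ln l)}\rfloor$ vertices. Let $P$ give each vertex probability $1/l$ and divide the remainder equally among the edges. For samples of length $l$:*

(i) *For every $\sigma^*\in\mathcal F_H$, the largest risk of a consistent member of $\mathcal F_H$ has expectation at most $3/l$.*

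(ii) *For every $\sigma^*\in\Sigma$, with probability at least $1-2/l$,*
$$\mathbf R(f)\le3\hat{\mathbf R}(f)+\frac{4\ln l}{l}\qquad\text{for all }f\in\mathcal F_H.$$

(iii) *Every learner has expected risk at least $1/(64\sqrt{l\ln l})$ for some $\sigma^*\in\mathcal G_H$.*

Proof: The expected multiplicity of an edge is $\mu\ge l/n^2\ge16\ln l$. By the Chernoff bound, a given edge appears fewer than $\mu/2$ times with probability at most $e^{-\mu/8}\le l^{-2}$. There are at most $l$ edges. So the event $\mathcal E$ that every edge appears at least $\mu/2$ times has probability at least $1-1/l$.

(i) On $\mathcal E$, consistent predictors agree with $\sigma^*$ on all edges. By Lemma 8(i), the members of $\mathcal F_H$ that agree with $\sigma^*$ on all edges have nested positive sets. Their error sets therefore form two chains, according to whether the positive set contains that of $\sigma^*$ or is contained in it.

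If the sample misses a set of probability greater than $t$ in one chain, it misses the smallest such set. This has probability at most $(1-t)^l$. Integrating over $t$, each chain contributes at most $1/(l+1)$ to the expectation. The failure of $\mathcal E$ contributes at most $1/l$.

(ii) For $A\subset V$, let $c(A)$ be the least number of edges mislabeled by a member of $\mathcal F_H$ with positive set $A$. Lemma 8(i) gives

$$|A\setminus A'|\cdot|A'\setminus A|\le c(A)+c(A').$$

Two sets of equal size with $c(A)=c(A')=c$ thus differ by at most $\sqrt{2c}$ deletions and as many insertions. Since $(n+1)^2\le l$, the number of sets with $c(A)=c$ is at most

$$(n+1)^{1+2\sqrt{2c}}\le l^{1/2+3c/2}.$$

Let $p_A$ be the total probability of the vertices mislabeled when the positive set is $A$, and let $N_A$ be the number of examples falling on them. Then $\mathbb Ee^{-N_A}\le e^{-lp_A/2}$. By Markov's inequality,

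$$lp_A\le2N_A+4(1+c(A))\ln l\tag{4}$$

fails with probability at most $l^{-2-2c(A)}$. Hence (4) holds for all $A$, except with probability at most $\sum_{c\ge0}l^{-3/2-c/2}\le1/l$.

Assume (4) and $\mathcal E$. Let $f\in\mathcal F_H$ have positive set $A$ and mislabel $b\ge c(A)$ edges. The number $N'$ of examples on those edges satisfies $N'\ge b\mu/2\ge8b\ln l$. Therefore

$$l\,\mathbf R(f)=b\mu+lp_A\le2N'+2N_A+4\ln l+\tfrac12N'\le3l\,\hat{\mathbf R}(f)+4\ln l.$$

(iii) Lemma 8(ii) gives risk at least $n/(8l)$, and $n\ge\frac18\sqrt{l/\ln l}$. ∎

A scientist holding $\mathcal F_H$ can trust a good fit whatever the supervisor is: the bound in (ii) has no capacity term. A colleague holding $\mathcal G_H$ falsifies exactly as many hypotheses, at each level of error and in each possible experiment, and has no comparable guarantee.

To state the consequence, fix $\delta\in(0,1)$. A **falsification bound** is any function $B$ of the record, the distribution $P$, the labeled sample and the observed min-risk, with the following property. For every theory, distribution and supervisor, with probability at least $1-\delta$, all empirical risk minimizers have risk at most $B$. The two information-theoretic bounds of [1] have this form.

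*Every such bound must give the first scientist a guarantee weak enough to hold for the second:*

**Corollary 10 (lower bound on falsification bounds).** *In the setting of Theorem 9, apply any falsification bound to $\mathcal F_H$. For every $\sigma^*\in\mathcal F_H$, with probability at least $1-\delta-16/n$,*
$$B\ge\frac1{64\sqrt{l\ln l}},$$
*although every empirical risk minimizer has expected risk at most $3/l$.*

Proof: Let $s$ equal $\sigma^*$ on edges and $+1$ on vertices. Then $s\mathcal G_H$ is a twin of $\mathcal F_H$, and it contains every predictor that agrees with $\sigma^*$ on the edges. The observed min-risk is zero for both theories, so $B$ takes the same value on both.

Let $U$ be the number of unseen vertices. Some consistent member of $s\mathcal G_H$ mislabels all of them, so $B\ge U/l$ with probability at least $1-\delta$. We have $\mathbb EU\ge n/4$. Also $\operatorname{Var}U\le\mathbb EU$, because the events that two given vertices are unseen are negatively correlated. By Chebyshev's inequality, $U\ge n/8$ with probability at least $1-16/n$. ∎

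### 4.3 Sample complexity

There is a limit to how different twins can be. The reason is that the record retains information about the sets on which predictors disagree.

**Theorem 11 (sample complexity via effective information).** *If $\mathcal F$ and $\mathcal G$ are twins, then for every $P$ and every $0<\eta<1$,*
$$m_{\mathcal G}(300\eta)\le\frac{m_{\mathcal F}(\eta)+1}{\eta}.$$

Proof: Put $m=m_{\mathcal F}(\eta)$ and $M=2^{4(m+1)}$. We claim that every ball in $\mathcal G$ of radius $\rho\ge128\eta$ is a union of at most $M$ sets of diameter at most $\rho/2$.

Let $g\in\mathcal G$ be the center, let $g'$ lie in the ball, and let $\Delta$ be the set on which they disagree. The midpoint $z=(g+g')/2$ lies in $\operatorname{conv}\mathcal G$. By Proposition 2(c), $\sigma z\in\operatorname{conv}\mathcal F$ for some $\sigma$. So there is a random member of $\mathcal F$ with mean $\sigma z$. Its value is deterministic at each point outside $\Delta$ and unbiased at each point of $\Delta$.

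Four independent copies are unanimous at a given point of $\Delta$ with probability $1/8$. Hence there are $f_1,\dots,f_4\in\mathcal F$ for which the set of non-unanimous points differs from $\Delta$ by probability at most $\rho/8$. Replacing each $f_i$ by its approximation from Lemma 4 changes this set by probability at most $16\eta$.

Group the predictors $g'$ according to the resulting quadruple. There are at most $M$ groups. The distance between two predictors in the ball is the probability of the symmetric difference of their sets $\Delta$. Each group therefore has diameter at most $\rho/4+32\eta\le\rho/2$, which proves the claim.

Now put $r=64\eta$. Let $\mathcal N\subset\mathcal G$ be maximal with pairwise distances greater than $r$, and let the learner minimize empirical risk over $\mathcal N$. Take $l=\lfloor(m+1)/\eta\rfloor$, so that

$$lr\ge32(m+1)\ge3\ln(4M).$$

Fix $\sigma^*\in\mathcal G$. Some member of $\mathcal N$ has risk at most $r$. Applying the claim $j$ times shows that at most $M^j$ members have risk at most $2^jr$. For $j\ge3$, Lemma 5 bounds the probability that the output has risk in $(2^{j-1}r,2^jr]$ by

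$$M^j\exp(-2^{j-3}lr)\le M^j(4M)^{-j}=4^{-j},$$

where we used $3\cdot2^{j-3}\ge j$. The expected risk is at most $4r+\sum_{j\ge3}2^{-j}r=272\eta$. ∎

**Remark 12.** No such comparison follows from VC-entropy alone. Take $N$ ordered, equally likely inputs, with $N$ a multiple of $k$. Let one theory consist of the predictors with at most $k$ positive labels. Let the other consist of the predictors with at most $k$ sign changes when preceded by $-1$. Both fit exactly $\sum_{i\le k}\binom ji$ labelings of any $j$ distinct points. The first reaches risk $\eta$ with no data once $N\ge k/\eta$. The second contains all predictors that are constant on $k$ equal consecutive blocks, and so needs at least $k/2$ examples to reach risk $1/8$.

*The factor $1/\eta$ in Theorem 11 is necessary up to a logarithm, whatever constant replaces 300:*

**Theorem 13 (nearly extremal twins).** *For every $K\ge1$ there is a constant $C$ with the following property. For all $0<\eta\le1/C$ and all integers $n\ge1/\eta$, there are a graph $H$ and a distribution $P$ such that*
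$$m_{\mathcal F_H}(\eta)\le Cn\ln\frac1\eta\qquad\text{and}\qquad m_{\mathcal G_H}(K\eta)\ge\frac n{16K\eta}.$$

Proof: Put $\gamma=1/(256K)$ and $d=16/\gamma^2$, and assume $\eta\le1/d$. Then $n\ge d$.

There is a graph on $n$ vertices with at most $dn$ edges in which any two disjoint sets of at least $\gamma n$ vertices are joined by more than $n$ edges. To see this, include each edge independently with probability $d/n$. The expected number of edges between two such sets is at least $16n$, so the pair fails with probability at most $e^{-2n}$. There are at most $3^n$ pairs, and $3^ne^{-2n}<1/2$. The total number of edges exceeds $dn$ with probability at most $1/2$.

Let $H$ be such a graph. Divide probability $p=8K\eta\le1/2$ equally among the vertices, and the remainder equally among the edges. If $l\le n/(2p)$, Lemma 8(ii) gives expected risk at least $p/4>K\eta$. This proves the bound for $\mathcal G_H$.

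The learner for $\mathcal F_H$ takes two batches of $l_1=\lceil6dn\ln(1/\eta)\rceil$ examples. Among the predictors consistent with the first batch, it keeps one for each attainable size of the positive set. From these at most $n+1$ candidates, it outputs one with least empirical risk on the second batch.

Each edge has probability at least $1/(2dn)$, so the first batch misses it with probability at most $\eta^3$. By Markov's inequality, with probability at least $1-\eta/4$ the fraction of edges missed is at most $4\eta^2$. Condition on such a batch. Then at most $n$ edges are missed, and their total probability is at most $4\eta^2$.

Let $A^*$ be the positive set of $\sigma^*$. Since $\sigma^*$ is consistent, some candidate has a positive set $A$ with $|A|=|A^*|$. By Lemma 8(i), every edge joining $A\setminus A^*$ to $A^*\setminus A$ was missed. These two sets have equal size, which is therefore less than $\gamma n$. So this candidate has risk at most

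$$2\gamma p+4\eta^2\le\eta/8.$$

By Lemma 5, the probability of selecting a candidate with risk greater than $\eta/2$ is at most

$$(n+1)e^{-l_1\eta/8}\le(n+1)\,\eta^{3n\eta}\le2\eta^2\le\eta/4,$$

where the middle inequality uses $n\eta\ge1$. The expected risk is at most $\eta/2+\eta/4+\eta/4=\eta$. Taking $C=14d$ completes the proof. ∎

## 5 Discussion

Theorems 11 and 13 settle, up to a logarithm, how accurately effective information predicts the amount of data a theory needs. At constant risk the prediction is correct up to constants. At risk of order $\eta$ it is uncertain by a factor between order $1/(\eta\ln(1/\eta))$ and order $1/\eta$. For instance, the same record can belong to a theory that needs $O(\eta^{-1}\ln(1/\eta))$ examples and to one that needs $\Omega(\eta^{-2})$.

These separations concern a fixed distribution, which is the setting where data-dependent bounds are meant to help. They cannot persist in the worst case over distributions, because twins share their VC-dimension, which determines that sample complexity up to constants [12]. We have not determined whether the remaining logarithm can be removed, or whether the ratio of risks in Theorem 9 is the largest possible at a fixed sample size.

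The construction also shows what a count of falsifications leaves out. Under the order rule, either label of an edge commits the scientist to a further prediction. Under the equality rule, one label commits her to two predictions and the other to none. The min-risk aggregates over both labels and finds no difference. Her future performance, however, depends on the predictions that remain after the labels she actually observes. A bound that closes the gap must use information that the record omits, such as the structure of the theory near the fitted predictor.
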